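# The Longest Shuffling Runs of Linearly Separable SMO

Claude

*Autonomous unpublished manuscript*

**Abstract**—An SMO iteration is called shuffling when it carries a multiplier, unchanged, to a pattern that had none. Convergence proofs bound runs of such iterations by counting permutations, which gives a factorial in the sample size $N$. We determine how long SMO can actually shuffle. For hard-margin SVMs the longest run has length $2^{\Theta(N)}$. More precisely, it has length $(2N/K)^{\Theta(K)}$ when the moving multipliers have at most $K\ge2$ binary orders of magnitude. The upper bound needs no condition on the kernel matrix. The lower bound is attained from the usual zero start, on an open set of samples in which every pattern is a support vector. Runs are polynomially short when the distances between patterns have polynomially bounded ratios. Finally, convexity alone does not rule out factorial runs: on smooth strongly convex functions, the same pair rule with exact line search can shuffle $(N-O(\log N))!$ times in a row.

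## I. INTRODUCTION

Consider a linearly separable sample $\{(X_i,y_i):i=1,\dots,N\}$ with $y_i=\pm1$. Its hard-margin SVM is obtained by minimizing

$$\mathcal D(\alpha)=\frac12\|W\|^2-\sum_i\alpha_i,\qquad W=\sum_i\alpha_iy_iX_i,$$

over the multipliers $\alpha\ge0$ with $\sum_i\alpha_iy_i=0$. The SMO algorithm [2], with the maximal violating pair rule of [3], does so by changing two multipliers at a time. Convergence rates can be found in [4], [5].

López and Dorronsoro [1] proved that the rate is linear for every separable sample, even when the kernel matrix is singular. Their proof measures progress only at unclipped iterations, so it needs a bound, depending on $N$ alone, on the number of consecutive clipped ones [1, Theorem 2]. The difficulty lies in what they call *shuffling* iterations, which merely permute the entries of $\alpha$. Since $\mathcal D$ decreases, no permutation can recur, and a run of them has fewer than $N!$ iterations.

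The same iterations appear as *swap steps* in the MDM algorithm [6] and in its extension to general objectives, the pairwise Frank–Wolfe method. Lacoste-Julien and Jaggi [7] also count permutations, and describe the resulting bound as extremely loose. That count is still used in recent analyses [8], [9], while other authors modify the algorithm to remove swaps [10] or to cap their runs [11].

Here we ask how many of these permutations SMO can really visit. We have found neither a superpolynomial example nor a general single-exponential bound in the literature. We give both, and they match up to a constant in the exponent for each number of orders of magnitude among the multipliers. We also show that the permutation count is essentially attained once the objective need not be quadratic.

Our SMO examples use a hierarchy of scales, an idea that goes back to Klee and Minty [12] and was applied to steepest descent in symmetric networks in [13]. Exponential examples are also known for SVM regularization paths [14] and for Wolfe's algorithm [15]. The additional difficulty here is that no multiplier may ever be split, merged or resized during the run.

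Section II recalls SMO and derives two estimates for shuffling runs. Section III contains the bounds on their length, Section IV treats general convex objectives, and Section V discusses what remains open.

## II. THE SMO ALGORITHM AND ITS SHUFFLING ITERATIONS

Write $g_i=W\cdot X_i-y_i=y_i\,\partial\mathcal D/\partial\alpha_i$. At each iteration SMO selects

$$L\in\arg\min\{g_i: y_i=1\text{ or }\alpha_i>0\},\qquad U\in\arg\max\{g_i:y_i=-1\text{ or }\alpha_i>0\}.$$

It stops if $\Delta=g_U-g_L\le0$. Otherwise it adds $y_L\mu$ to $\alpha_L$ and $-y_U\mu$ to $\alpha_U$, where $\mu$ minimizes $\mathcal D$ subject to $\alpha\ge0$. Thus $\mu=\Delta/\|X_U-X_L\|^2$ unless a multiplier reaches zero first. Arithmetic is exact throughout.

We call an iteration *clipped* if it sends a multiplier to zero. It is *shuffling* if, in addition, $y_L=y_U$ and the other multiplier was zero before the iteration. Every other clipped iteration reduces the number of positive multipliers.

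Fix a run of shuffling iterations, numbered $t=0,\dots,T-1$. We regard the positive multipliers as *tokens*, each with a fixed mass and class. A token on pattern $i$ has *position* $y_iX_i$. Let $m_t$ be the mass moved at iteration $t$, and put

$$Z_t=X_{U}-X_{L},\qquad \ell_t=\|Z_t\|,\qquad\delta_t=m_t\ell_t .$$

For either class, $Z_t$ is the old position of the token minus its new one. Hence $W^{t+1}=W^t-m_tZ_t$ and $\Delta_t=W^t\cdot Z_t>0$. The clipping and selection rules give three facts, however ties are broken.

- **(a)** $\Delta_t\ge m_t\ell_t^2$.
- **(b)** The new position minimizes $W^t\cdot x$ among the positions $x$ of the token's class.
- **(c)** If a token is at $x$ at time $s$, then $W^s\cdot(x-x')\le\Delta_s$ for every position $x'$ of its class.

For an interval of iterations $I=[s,s')$ define

$$\rho(I)=\max\Big\{\max_{s\le t\le s'}\|W^t-W^s\|,\ \Big(\sum_{t\in I}\delta_t^2\Big)^{1/2}\Big\}.$$

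This quantity is nondecreasing in $s'$ and subadditive over adjacent intervals.

**Proposition 1.** (i) Divide the tokens that move in $I=[s,s')$ arbitrarily into light and heavy ones. If the light tokens have total mass at most $M$, and $V$ is the sum of $\delta_t$ over the heavy moves in $I$, then

$$\rho(I)\le\sqrt{2M\Delta_s}+3V.\tag{1}$$

(ii) If the token moved at $t$ has already moved in $[s,t)$, then

$$\Delta_t\le2\rho([s,t))\,\ell_t .\tag{2}$$

**Proof.** For (i), put $A_t=W^s-W^t$ and $a=\max_{s\le t\le s'}\|A_t\|$. Then

$$\|A_{t+1}\|^2-\|A_t\|^2=2m_tA_t\cdot Z_t+\delta_t^2 .$$

For a heavy move this is at most $2a\delta_t+\delta_t^2$. For a light move, (a) bounds it by $2m_tW^s\cdot Z_t-\delta_t^2$. The vectors $Z_t$ of each token telescope, so (c) gives, for $s\le t'\le s'$,

$$\|A_{t'}\|^2+\sum_{t\in[s,t')\ \text{light}}\delta_t^2\le2M\Delta_s+2aV+V^2 .$$

Let $b=V+\sqrt{2M\Delta_s+2V^2}$, the larger root of $b^2=2M\Delta_s+2bV+V^2$. It follows first that $a\le b$, and then that the light sum is at most $b^2$. Therefore $\rho(I)^2\le b^2+V^2$, which implies (1).

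For (ii), let $t'$ be the token's previous move. By (b), $W^{t'}\cdot Z_t\le0$. Hence $\Delta_t\le(W^t-W^{t'})\cdot Z_t$, and (2) follows. ∎

## III. THE LENGTH OF SHUFFLING RUNS

The *magnitude* of a mass $m$ is $\lfloor\log_2m\rfloor$. Our two main results are the following.

**Theorem 1.** For any sample of size $N$, a shuffling run whose moving tokens have $K$ distinct magnitudes has fewer than $(256N/K)^{7K}$ iterations.

At $\alpha=0$ all pairs of opposite labels are tied, so the first pair has to be specified. A rule that breaks ties by index makes the choice required below once the patterns are suitably numbered.

**Theorem 2.** Let $n\ge1$, let $J\ge1$ be odd, and put $N=3(J+2)n+5$. There is a nonempty open set of separable samples of $N$ patterns in $\mathbb R^N$ on which SMO, started at $\alpha=0$ with a designated pair, performs at least $(J+1)^n$ consecutive shuffling iterations. The moving tokens have $2n$ magnitudes. No tie occurs from the second iteration to the end of the run, and all optimal multipliers are positive.

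In particular, the patterns can be rational and the kernel matrix positive definite. All patterns lie on the supporting hyperplanes, so the run takes place in the regime $t\ge T_{\mathcal H}$ of [1, Theorem 2], with $T_{\mathcal H}=0$.

We postpone both proofs and first draw the consequence that answers our question. Over separable samples of at most $N$ patterns, let $C(N)$ be the greatest length of a run of clipped iterations. Let $Q(N,K)$ be the greatest length of a shuffling run whose moving tokens have at most $K$ magnitudes.

**Theorem 3.** For $N\ge14$ and $2\le K\le N$,

$$2^{\lfloor(N-5)/9\rfloor}\le C(N)\le2^{57N},\qquad \log Q(N,K)=\Theta\big(K\log(2N/K)\big),$$

with absolute implied constants.

**Proof.** The function $(256N/K)^{7K}$ increases with $K$ on $[1,N]$. Theorem 1 therefore gives the upper bound on $Q(N,K)$, and shows that every shuffling run is shorter than $2^{56N}$. A clipped run contains at most $N$ iterations that are not shuffling, so $C(N)\le(N+1)2^{56N}\le 2^{57N}$.

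The lower bound on $C(N)$ is Theorem 2 with $J=1$. For $Q(N,K)$ take

$$n=\min\{\lfloor K/2\rfloor,\lfloor N/14\rfloor\},\qquad J+1=2\lfloor N/(14n)\rfloor .$$

Then $3(J+2)n+5\le N$, while $n\ge K/28$ and $J+1\ge\max\{2,N/(7K)\}$. ∎

Exponential runs require distances of exponentially different sizes, as we show next.

**Theorem 4.** Suppose all nonzero distances between patterns of the same class lie in $[\ell,\Gamma\ell]$. Then every shuffling run has at most $33N^6\Gamma^4$ iterations.

**Proof.** Fix $s$, and let $m$ be the largest mass moved in $[s,T)$. With all tokens light, (1) gives $\rho([s,T))^2\le2Nm\Delta_s$. At the first move $t\ge s$ of a token of mass $m$, facts (a) and (c) give

$$m\ell_t^2\le\Delta_s+\ell_t\sqrt{2Nm\Delta_s}\le(N+1)\Delta_s+\tfrac12m\ell_t^2 .$$

Thus $m\le4N\Delta_s/\ell^2$, and consequently $\sum_{t\ge s}\delta_t^2\le8N^2\Delta_s^2/\ell^2$.

Cut the run into blocks of $N$ iterations, and consider a complete block whose largest moved mass is $m'$. There are fewer than $N$ tokens, so one of them moves for the second time in this block, say at $s$. By (2), $\Delta_s\le2Nm'\Gamma^2\ell^2$, and hence

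$$\sum_{t\ge s}\delta_t^2\le32N^4\Gamma^4(m'\ell)^2 .$$

Each later block with the same largest mass contributes at least $(m'\ell)^2$ to this sum. There are therefore at most $(N-1)(32N^4\Gamma^4+1)$ complete blocks, which proves the bound. ∎

For instance, patterns with $d$ binary features admit only runs of length $O(N^6d^2)$, whatever their margin.

We now prove the two main theorems, beginning with the construction.

**Proof of Theorem 2.** It is convenient to design the objective first and the sample afterwards. Given labels $y_i$ and a strictly convex quadratic $\Phi(\alpha)$, the rules of Section II make sense with $\Phi$ in place of $\mathcal D$ and $g_i=y_i\,\partial\Phi/\partial\alpha_i$.

**Proposition 2.** Suppose that these rules, started at $0$, make unique choices with $g_L<0<g_U$ during some finite number of iterations. Then there is a separable sample with three additional patterns on which SMO, after a designated first iteration, reproduces those iterations. All its optimal multipliers are positive.

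**Proof.** Let $\bar\alpha$ be the unconstrained minimizer of $\Phi$. Add a multiplier $z$ with label $+1$, and set

$$\Phi'(\alpha,z)=\Phi\big(\alpha+\zeta z(\bar\alpha-\mathbf 1)\big)+\tfrac12(\zeta z-1)^2,\qquad\zeta>0 .$$

This strictly convex function has the positive minimizer $(\mathbf 1,1/\zeta)$. At $z=0$ it agrees with $\Phi$ up to a constant, and its $z$-derivative along the given iterates is $O(\zeta)$. For small $\zeta$, the new index is therefore never selected. From now on $\alpha$ includes $z$.

Up to a constant, write $\Phi'=\frac12\|w\|^2-\sum_ic_i\alpha_i$, where $w=\sum_i\alpha_iy_iX_i$ and the $X_i$ are linearly independent. Choose $W^1$ with $y_iW^1\cdot X_i=1-c_i$ for all $i$, and with a very long component orthogonal to all the $X_i$. Add the patterns $X_\pm=\pm W^1/\|W^1\|^2$, with labels $\pm1$.

A first iteration on this pair gives $\alpha_\pm=\|W^1\|^2/2$ and the weight vector $W^1$. In general, writing $\alpha_++\alpha_-=\|W^1\|^2+\gamma$, we have

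$$\mathcal D=\text{const}+\Phi'(\alpha)+\frac{\gamma^2/2+\gamma\,w\cdot W^1}{\|W^1\|^2}.\tag{3}$$

Here $w\cdot W^1=\sum_i(1-c_i)\alpha_i$ does not depend on the long component. While $\gamma=0$ we have $g_\pm=\pm w\cdot W^1/\|W^1\|^2$, which is as small as we wish. Thus the pair is not selected again during the given iterations, and SMO follows $\Phi'$.

Finally, minimize (3) without the sign constraints. The equality constraint only determines $\alpha_+-\alpha_-$. Minimizing over $\gamma$ gives $\gamma=-w\cdot W^1$ and leaves $\Phi'-(w\cdot W^1)^2/(2\|W^1\|^2)$. For large $\|W^1\|$ this is strictly convex with a positive minimizer, and $\alpha_\pm=\|W^1\|^2/2+O(1)>0$. This point is the dual optimum. By the KKT conditions the sample is separable, with every pattern on a supporting hyperplane. ∎

*The objective.* We use a variable $u_1$ and, at each level $k=1,\dots,n$, variables $x_{k1},\dots,x_{kJ},p_k,q_k$, which we call *bits*. Define the linear forms

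$$u_{k+1}=p_k+q_k,\qquad d_k=u_k+\sum_{i=1}^J(-1)^ix_{ki},\qquad e_k=d_k-p_k+q_k .$$

Each change of $u_k$ will cause $J+1$ changes of $u_{k+1}$. Let $B$ be large; implied constants below depend only on $n$ and $J$. Each bit $v$ has the following data, together with the mass $m_v=\frac32B^{-2r_v}$. We take $B$ to be a power of two, so that small perturbations do not change the magnitudes of these masses.

| bit $v$ | rank $r_v$ | target $\tau_v$ | $\eta_v$ | $\varepsilon_v$ |
|---|---|---|---|---|
| $x_{ki}$ | $2k-1$ | $u_k$ | $2(u_k-x_{ki})$ | $(J+1-i)B^{-r_v}$ |
| $p_k$ | $2k$ | $d_k$ | $3e_k$ | $B^{-r_v}$ |
| $q_k$ | $2k$ | $-d_k$ | $-2e_k$ | $B^{-r_v}$ |

With $c_0=8\sum_{v\text{ in level }1}\varepsilon_v$, put

$$f=\tfrac12(u_1-1)^2-c_0u_1+\sum_v\varepsilon_v\big[4(v-\tau_v)^2+v(1-v)\big].$$

Each target involves only $u_1$ and bits of lower rank. In the variables $u_1$ and $\sqrt{\varepsilon_v}\,v$, the Hessian of $f$ therefore tends to $\operatorname{diag}(1,6,\dots,6)$ as $B\to\infty$. So $f$ is strictly convex for large $B$.

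To each bit we assign two positive patterns $v^0,v^1$ and a negative pattern $v^-$, and we use the coordinates

$$v=\frac{\alpha_{v^1}}{m_v},\qquad\sigma_v=\frac{\alpha_{v^0}+\alpha_{v^1}}{m_v},\qquad\sigma'_v=\frac{\alpha_{v^-}}{m_v}.$$

Two more patterns, one positive and one negative, have multipliers $u_1$ and $u'$. List the bits by increasing rank, with $p_k$ before $q_k$, and let $a_v$ be the number of bits from $v$ to the end of the list. Define

$$\Phi=f+\tfrac12(u'-1)^2+\sum_v\Big[\varepsilon_v(\eta_v+v)(\sigma_v-1)+\tfrac12Ra_vm_v\big((\sigma_v-1)^2+(\sigma_v'-1)^2\big)\Big].$$

Once $B$ is fixed, $\Phi$ is strictly convex for large $R$. It has $3(J+2)n+2$ multipliers.

*Loading the tokens.* Call $v$ loaded if $\sigma_v=\sigma'_v=1$, and unloaded if both vanish. Suppose that $u_1$, $u'$ and all bits are zero, that the bits before $v$ are loaded, and that the others are unloaded. For unloaded $w$ we have

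$$g_{w^0}=-Ra_w,\qquad g_{w^-}=Ra_w,\qquad g_{w^1}=g_{w^0}+m_w^{-1}\,\partial\Phi/\partial w .$$

The last derivative, and all other $g_i$, are bounded independently of $R$. For large $R$, then, $U=v^-$ and $L\in\{v^0,v^1\}$. Moreover,

$$\frac{\partial\Phi}{\partial v}=\varepsilon_v-\sum_{w\text{ unloaded}}\varepsilon_w\frac{\partial(\eta_w+w)}{\partial v}.$$

Up to $O(B^{-r_v-1})$, this equals $2\varepsilon_v$, $\varepsilon_v$ or $2\varepsilon_v$ according as $v$ is $x_{ki}$, $p_k$ or $q_k$. It is positive, so $L=v^0$, and the line search ends exactly at $\sigma_v=\sigma'_v=1$. Thus the bits are loaded in order.

At that point $g_{v^0}=g_{v^-}=0$ and $g_{v^1}>0$ for all bits, and each $v^1$ has multiplier zero. The two remaining patterns have $g$ values $-1-c_0$ and $1$. They are selected next, and the choice of $c_0$ makes the line search end at $u_1=u'=1$.

*The run.* Flipping a bit $v$ between $0$ and $1$ now means moving its token between $v^0$ and $v^1$. Say that level $k$ is *at rest* if $p_k=q_k=0$ and $x_{ki}=u_k$ for all $i$. Since $J$ is odd, this implies $d_k=e_k=0$.

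Suppose levels $k,\dots,n$ were at rest and $u_k$ has just changed. Put $z=p_k$ if it went from $0$ to $1$, and $z=q_k$ otherwise. Define the sequence $\mathrm{Run}(k)$ as follows, with $\mathrm{Run}(n+1)$ empty.

1. Flip $z$ and execute $\mathrm{Run}(k+1)$.
2. For $i=1,\dots,J$: flip $x_{ki}$, flip $z$, and execute $\mathrm{Run}(k+1)$.

The successive values of $d_k$ are $1,0,\dots,1,0$ or $-1,0,\dots,-1,0$. Each flip thus makes a bit equal to its target, and levels $k,\dots,n$ end at rest. The sequence $\mathrm{Run}(1)$ has at least $(J+1)^n$ flips. We show that the algorithm follows it.

Put $h_v^0=\eta_v+v$ and $h_v^1=\eta_v+8(v-\tau_v)+1-v$. With all bits loaded,

$$m_vg_{v^0}=\varepsilon_vh^0_v,\qquad m_vg_{v^1}=\varepsilon_vh_v^1-8\sum_{w:\,r_w>r_v}\varepsilon_w(w-\tau_w)\frac{\partial\tau_w}{\partial v}.\tag{4}$$

The following tables list $(h^0,h^1)$. Bold type marks the pattern holding the token.

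| $(u_k,x_{ki})$ | $(0,0)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ |
|---|---|---|---|---|
| $x_{ki}$ | **0**, 1 | 1, **0** | **2**, −5 | −1, **6** |

| $(d_k,p_k,q_k)$ | $p_k$ | $q_k$ | bit due to flip |
|---|---|---|---|
| $(0,0,0)$ | **0**, 1 | **0**, 1 | neither |
| $(1,1,0)$ | 1, **0** | **0**, 9 | neither |
| $(-1,0,1)$ | **0**, 9 | 1, **0** | neither |
| $(1,0,0)$ | **3**, −4 | **−2**, 7 | $p_k$ |
| $(0,1,0)$ | −2, **5** | **2**, 3 | $p_k$ |
| $(-1,0,0)$ | **−3**, 6 | **2**, −5 | $q_k$ |
| $(0,0,1)$ | **3**, 4 | −1, **6** | $q_k$ |

Suppose that $v$, of level $k$ and rank $r$, is due to flip. All negative patterns have $g=0$. The positive ones fall into three groups.

- *Rank above $r$.* The levels above $k$ are at rest. If $v=x_{ki}$, then $(d_k,p_k,q_k)$ is in one of the first three rows. The sum in (4) vanishes for all bits of rank above $r$. Their occupied patterns therefore have $g=0$ exactly, and their empty ones have $g>0$.
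- *Rank below $r$, and the pattern of $u_1$.* Here $g=O(B^{r-1})$.
- *Rank $r$.* Up to $O(B^{r-1})$, the $g$ values are $\frac23B^r$ times the table entries, with the extra factor $J+1-i$ for $x_{ki}$. The occupied pattern of $v$ has the strictly largest value among occupied patterns, and that value is positive. The empty pattern of $v$ has the strictly smallest value, and that value is negative.

For large $B$ the selected pair is thus the pair of $v$, uniquely, with $g_L<0<g_U$. At the end of the flip $v=\tau_v$, so

$$\partial f/\partial v=\varepsilon_v(1-2v)+O(B^{-r-1}).$$

The objective is still strictly decreasing there. Hence the iteration is strictly clipped, and it is shuffling.

Proposition 2 now supplies a sample of size $N$. All selections after the first and all clipping decisions are strict. They persist under small perturbations of the patterns, as do the magnitudes of the tokens and the positivity of the optimum. ∎

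**Proof of Theorem 1.** We first describe the strategy. By (2), a token can move repeatedly only if the gap $\Delta_t$ becomes small. By (1), light tokens can do little after a small gap unless a heavier one moves. We use this to charge repeated moves to heavier tokens. Along a chain of charges the relevant distance scale essentially decreases, and there are only $O(N)$ such scales. This replaces a count of permutations by a count of monotone sequences.

Discard the tokens that never move. Divide the others into groups $c=1,\dots,K$ by decreasing magnitude, so that group $c$ has $n_c$ tokens with masses in $[\nu_c,2\nu_c)$ and $\nu_{c+1}\le\nu_c/2$. Let $M_c$ be the total mass of the groups $c,\dots,K$, with $M_{K+1}=0$, and put $\beta_c=M_c/\nu_c\ge n_c$. A token of group $k$ contributes at most $2^{1+c-k}$ to $\beta_c$ for each $c\le k$. Hence $\sum_c\beta_c\le4N$. Define

$$P_0=1,\qquad P_c=64\beta_cP_{c-1}.$$

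The inequality of arithmetic and geometric means gives

$$P_K\le(256N/K)^K.\tag{5}$$

If iteration $t$ moves a token of group $c$, its *weight* is $\omega_t=\delta_t/P_{c-1}$. The next result replaces the sum of heavy moves in (1) by a weighted maximum.

**Proposition 3.** Let $0\le c\le K$ and $S>0$, and let the interval $I$ start at $s$. If every move of the groups $1,\dots,c$ in $I$ has weight at most $S$, then

$$\rho(I)\le3\sqrt{M_{c+1}\Delta_s}+\tfrac12P_cS.\tag{6}$$

**Proof.** We divide $I$ into stages. Stage $j$ starts at $s_j$ and treats the groups $1,\dots,c_j$ as heavy, where $s_0=s$ and $c_0=c$. Let $s_{j+1}$ be the first iteration in $I$ at which a heavy token moves for the second time since $s_j$. If that token is in group $k$, put $c_{j+1}=k-1<c_j$. If there is no such iteration, stage $j$ extends to the end of $I$.

Let $\rho_j$ be the value of $\rho$ on stage $j$. Each heavy token moves at most once in this stage, so the sum $V_j$ of its heavy moves satisfies

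$$V_j\le S\sum_{k=1}^{c_j}n_kP_{k-1}\le\frac S{64}\sum_{k=1}^{c_j}P_k\le\frac{P_{c_j}S}{32}.$$

For $j\ge1$, iteration $s_j$ moves a token of group $k=c_j+1$ that also moved in stage $j-1$. By (2), $\nu_k\Delta_{s_j}\le2\rho_{j-1}\delta_{s_j}\le2\rho_{j-1}P_{k-1}S$. Consequently

$$\sqrt{2M_k\Delta_{s_j}}\le\sqrt{\rho_{j-1}P_kS/16}\le\frac{\rho_{j-1}}2+\frac{P_kS}{32}.$$

Apply (1) to every stage and add. The $c_j$ are distinct, and any sum of distinct $P_k$ with $k\le c$ is at most $2P_c$. We obtain

$$\sum_j\rho_j\le\sqrt{2M_{c+1}\Delta_s}+\frac12\sum_j\rho_j+\frac{2+6}{32}P_cS .$$

Since $\rho(I)\le\sum_j\rho_j$, this proves (6). ∎

Next we count the distance scales. Let $\Lambda$ be the set of the integers $\lfloor\log_2\|X_i-X_{i'}\|\rfloor$ with $X_i\ne X_{i'}$. It is known that $|\Lambda|=O(N)$ (see, e.g., [16]), and the following argument gives $|\Lambda|\le4N$. In a minimum spanning tree, two points at distance $d\in[2^j,2^{j+1})$ are joined by edges of length at most $d$ whose total length is at least $d$. Thus each $j\in\Lambda$ satisfies

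$$\sum_{e:\,|e|<2^{j+1}}|e|\,2^{-j}\ge1 .$$

On summing over $j$, each edge contributes at most $4$.

Put $\theta=K/N\le1$ and $\psi(\xi)=(1+\theta)^{\#\{j\in\Lambda:\,2^j\le\xi\}}$. For $a\ge1$ we have

$$1\le\psi\le e^{4K},\qquad\psi(a\xi)\le2a\psi(\xi),\qquad\sum_{j\in\Lambda,\ 2^j\le\xi}\psi(2^j)\le\frac2\theta\psi(\xi).\tag{7}$$

For $F,S>0$, let $G_c(F,S)$ be the largest number of disjoint intervals of the run such that each one starts with a gap $\Delta_s\le F$ and contains a move of weight at least $S$ by one of the groups $1,\dots,c$. Call $(F,S)$ *$r$-admissible* if

$$36M_{r+1}F<P_r^2S^2 .$$

**Proposition 4.** If $0\le c\le r\le K$ and $(F,S)$ is $r$-admissible, then

$$G_c(F,S)+1\le\theta^{-c}P_cP_r^5\,\psi\Big(\frac F{P_rS}\Big).\tag{8}$$

**Proof.** We use induction on $c$, for all $r,F,S$ at once. The case $c=0$ holds because $G_0=0$. For $c\ge1$ put

$$\xi=F/(P_rS),\qquad\kappa=P_r/P_{c-1}\ge64\beta_c .$$

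Take $G_c(F,S)$ intervals as in the definition. Merge them in order, $n_c+1$ at a time and together with the iterations between them, into disjoint *stretches*. If there are $H$ complete stretches, then

$$G_c(F,S)+1\le(n_c+1)(H+1).\tag{9}$$

At most $G_{c-1}(F,S)$ stretches contain a move of weight at least $S$ by one of the groups $1,\dots,c-1$. Call the other stretches *new*. Each new stretch contains at least $n_c+1$ moves of group $c$.

*Labelling a new stretch.* Let $t^*$ be a move of largest weight in a new stretch $I$, and let $k$ be its group. Then $\omega_{t^*}\ge S$, so $k\ge c$. Proposition 3 with index $r$, together with admissibility, gives

$$\rho(I)<P_r\,\omega_{t^*}.\tag{10}$$

As $P_{k-1}\omega_{t^*}=\delta_{t^*}\le\rho(I)$, it follows that $k\le r$. Proposition 3 with index $k-1$ gives $\delta_{t^*}\le3\sqrt{M_kF}+\delta_{t^*}/2$, that is, $\delta_{t^*}^2\le36M_kF$. Therefore

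$$\ell_{t^*}=\frac{\delta_{t^*}^2}{m_{t^*}\delta_{t^*}}\le\frac{36\beta_kF}{P_{k-1}S}\le\kappa^2\xi .$$

We give $I$ the label $(k,j)$, where $j=\lfloor\log_2\ell_{t^*}\rfloor$. Thus $c\le k\le r$, $j\in\Lambda$ and $2^j\le\kappa^2\xi$.

*Finding a small gap.* Put $\bar\delta=\nu_k2^j$, so that $\bar\delta\le\delta_{t^*}<4\bar\delta$. By (10), $\rho(I)\le4\kappa\bar\delta$. Some token of group $c$ moves for a second time in $I$, say at $t$, and $\delta_t=P_{c-1}\omega_t\le\delta_{t^*}$. By (2),

$$\Delta_t\le\frac{2\rho(I)\delta_t}{\nu_c}\le F',\qquad\text{where } F'=\frac{32\kappa\bar\delta^2}{\nu_c}.$$

Set $S'=5\kappa\bar\delta/P_{c-1}$. The pair $(F',S')$ depends on the stretch only through its label. It is $(c-1)$-admissible, because

$$36M_cF'=1152\beta_c\kappa\bar\delta^2\le18\kappa^2\bar\delta^2<P_{c-1}^2S'^2 .$$

*Counting the stretches with one label.* Divide them, in order, into batches of $\lceil25\kappa^2\rceil+1\le26\kappa^2$ stretches. For a complete batch, let $I'$ run from the iteration $t$ just found in its first stretch to the end of its last stretch. The interval $I'$ starts with a gap at most $F'$, and it contains at least $25\kappa^2$ moves with $\delta\ge\bar\delta$. Hence $\rho(I')\ge5\kappa\bar\delta=P_{c-1}S'$.

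By Proposition 3 with index $c-1$ and admissibility, $I'$ must contain a move of weight at least $S'$ by one of the groups $1,\dots,c-1$. So there are at most $G_{c-1}(F',S')$ complete batches.

Now $F'/(P_{c-1}S')=32\bar\delta/(5\nu_c)<2^{j+3}$, and the value of $\psi$ at this point is at most $4\psi(2^j)$. By induction, the number of stretches with label $(k,j)$ is at most

$$26\kappa^2\big(G_{c-1}(F',S')+1\big)\le104\,\kappa^2\theta^{1-c}P_{c-1}^6\,\psi(2^j).$$

*Summing over the labels.* The index $k$ takes $r-c+1\le\kappa/64$ values. By (7), the sum of $\psi(2^j)$ over the possible $j$ is at most $4\kappa^2\psi(\xi)/\theta$. The number of new stretches is therefore at most

$$7\theta^{-c}\kappa^5P_{c-1}^6\psi(\xi)=7\theta^{-c}P_{c-1}P_r^5\psi(\xi).$$

Applying the induction hypothesis to $G_{c-1}(F,S)$ as well, we get $H+1\le8\theta^{-c}P_{c-1}P_r^5\psi(\xi)$. Since $8(n_c+1)\le64\beta_c$, inequality (9) yields (8). ∎

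To finish, take $F=\max_t\Delta_t$ and $S=\min_t\omega_t$. This pair is $K$-admissible because $M_{K+1}=0$, and the intervals of length one show that $T\le G_K(F,S)$. By (5), (7) and (8),

$$T<(N/K)^K\,(256N/K)^{6K}e^{4K}\le(256N/K)^{7K},$$

which proves Theorem 1. ∎

## IV. FACTORIAL RUNS FOR GENERAL CONVEX OBJECTIVES

The proof of Theorem 1 uses only the facts (a)–(c), so it also applies to MDM for the point of least norm in the convex hull of $N$ points. After an affine change of variables, it covers pairwise Frank–Wolfe with exact line search on any strictly convex quadratic and any $N$ atoms. We show now that it does not extend to other convex objectives.

On a simplex, that method chooses $U$ to maximize $\partial f/\partial\alpha_i$ over the support of $\alpha$ and $L$ to minimize it over all indices. It then moves the optimal feasible amount from $U$ to $L$.

**Theorem 5.** Let $n\ge2$ and $N=n+6\lceil\log_2n\rceil+3$. There are a $C^\infty$ strongly convex function on a simplex with $N$ vertices and a starting point from which this method performs at least $n!$ consecutive shuffling iterations, without ties.

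**Proof.** We first prescribe the iterates, then their gradients, and finally the function.

*The iterates.* There are $n$ *main* sites, which hold the values $0,1,\dots,n-1$ in some order. All $n!$ arrangements can be listed so that each arises from the previous one by exchanging $0$ with another value. This is Ehrlich's ordering by star transpositions [17, Section 7.2.1.2], applied to inverse permutations. Describe each such main move by a triple $(i,a,b)$, meaning that the value $i$ goes from site $a$ to site $b$.

The remaining sites are *auxiliary*. A register of $3\lceil\log_2n\rceil$ unit tokens, each with two sites of its own, can display any triple. One more unit token, the control, has three sites of its own, called *idle*, *ready* and *go*. It starts at idle. For each main move in turn we do the following.

1. Make the register display its triple, flipping once each bit that differs.
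2. Move the control from idle to ready, and then to go.
3. Perform the main move.
4. Return the control to idle.

Let $\alpha^0,\dots,\alpha^T$ be the resulting states, where step $s$ moves a token from $U_s$ to $L_s$. We have $T-1\ge n!$. The states are distinct, since no main arrangement is revisited and consecutive triples differ. Also $L_s\ne U_{s-1}$ for all $s\ge1$. The purpose of the register is the following property.

> $(*)$ If the control is at ready or go and the register displays $(i,a,b)$, then the sites $a,b$ hold $i$ and $0$ in some order.

*The gradients.* For each $s<T$ we construct a vector $g^s$ such that

1. $g^s\cdot\alpha^t<g^s\cdot\alpha^s$ for all $t>s$;
2. $U_s$ is the unique maximizer of $g^s$ on the support of $\alpha^s$, and $L_s$ is its unique minimizer;
3. $g^s(U_{s-1})>g^s(L_{s-1})$.

For $s=0$, all references to step $s-1$ are omitted. It suffices to obtain condition 1 together with the weak forms of 2 and 3. Indeed, we can then add $2\epsilon'$ at $U_{s-1}$, $\epsilon'$ at $U_s$ and $-\epsilon'$ at $L_s$, for small $\epsilon'>0$.

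Mark the occupied auxiliary sites, and also $U_{s-1}$ if it is auxiliary. A state has all its auxiliary tokens on marked sites exactly when its auxiliary part is that of $\alpha^s$ or of $\alpha^{s-1}$.

Suppose first that step $s$ is auxiliary. Put $g^s=1$ on marked sites, $g^s=-1$ on the other auxiliary sites, and $g^s(j)=\epsilon\alpha^s_j$ on main sites. If step $s-1$ was the main move $(i,a,b)$, put $g^s(a)=g^s(b)=0$ instead. For small $\epsilon>0$, the weak forms of 2 and 3 hold, and 1 holds for every state with a token on an unmarked auxiliary site.

For the remaining states, apply the rearrangement inequality to the main sites. In the exceptional case, use $(*)$ and apply it to the main sites other than $a,b$. It gives $g^s\cdot\alpha^t\le g^s\cdot\alpha^s$, with equality only if $\alpha^t\in\{\alpha^{s-1},\alpha^s\}$. This proves 1.

Suppose next that step $s$ is the main move $(i,a,b)$. Let $\bar g$ equal $1$ on marked sites, $0$ on the other auxiliary sites, and $\min\{\alpha^s_j,i\}$ on main sites. Let $\tilde g$ vanish on auxiliary sites and equal $\alpha^s_j$ on main sites, except that $\tilde g(a)=n$. Put $g^s=\bar g+\epsilon\tilde g$. Again the weak forms of 2 and 3 hold.

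Both the main and the auxiliary parts of $\bar g\cdot\alpha^t$ are maximal at $t=s$. If a later state attains both maxima, its control is at ready or go and its register displays $(i,a,b)$. By $(*)$ the value $i$ is at $a$ or $b$, and maximality puts it at $a$. The other main values cannot all be placed as in $\alpha^s$, because the state would then be $\alpha^{s-1}$ or $\alpha^s$. So $\tilde g\cdot\alpha^t<\tilde g\cdot\alpha^s$ by rearrangement, and 1 holds for small $\epsilon$.

*The function.* We use the standard interpolation by a maximum of affine functions. For $s=T-1,\dots,0$ in turn, define

$$A_s(\alpha)=f_s+\lambda_s\,g^s\cdot(\alpha-\alpha^s).$$

First choose $f_s>A_t(\alpha^s)$ for all $s<t<T$. Then, using condition 1, choose $\lambda_s>0$ so large that $A_s(\alpha^t)<f_t$ for the same $t$. The convex function $\max_sA_s$ coincides with $A_s$ near $\alpha^s$. Convolve it with a narrow even mollifier and add a small multiple of $\|\alpha\|^2$. The result is smooth and strongly convex, and its gradient at each $\alpha^s$ satisfies 2 and 3.

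Condition 2 at $\alpha^s$ forces the prescribed pair. Condition 3 at $\alpha^{s+1}$ says that the objective is still decreasing at the end of the segment, so the line search moves the whole token. The method thus follows the first $T-1$ prescribed steps. ∎

## V. DISCUSSION AND CONCLUSIONS

The smallest sample-independent constant in [1, Theorem 2] is $2^{\Theta(N)}$. Hence no analysis that credits only unclipped iterations can rely on one occurring within every polynomially long window. On the other hand, SMO never comes close to exhausting the permutations. Theorem 5 shows that this is due to the quadratic objective, which ties each clipping decision to the distance between two patterns through fact (a).

These results concern the length of runs. They are not lower bounds on the convergence rate, since shuffling iterations also decrease $\mathcal D$. The samples of Theorem 2 are very badly scaled, as Theorem 4 shows any sample with an exponential run must be. The constants in Theorem 1 are also large, so the bound $2^{57N}$ improves on the factorial only for enormous $N$.

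We do not know the correct base of the exponential, nor the longest possible run when the dimension of the patterns is fixed. Theorem 2 carries over to soft-margin SVMs with a large enough penalty parameter, because the upper constraints are then never active. Extending Theorem 1 to clipping at those constraints, or to second order pair selection, would require substitutes for the facts (b) and (c).
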